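# A Short Integrality Proof for the Context-Free Grammar Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pesant, Quimper, Rousseau, and Sellmann proved that the And/Or linearization of a context-free grammar constraint in Chomsky Normal Form has only integer corners. We derive their theorem from a single inequality between fractional parts. The proof constructs no parse tree and uses no induction or linear programming duality. It needs only the signs and the integrality of the coefficients.

**Keywords:** grammar constraints, polytope, integrality

## 1 Introduction

A grammar constraint requires the values of a sequence of variables to spell a word of a given language. Côté et al. [1] linearized the context-free case, and Pesant et al. [10, Theorem 2] showed that all corners of the resulting polytope are integer. This also follows from the work of Martin, Rardin, and Campbell on dynamic programming [9], and from that of Jeroslow et al. on Leontief substitution systems [5]. These proofs build an integer solution recursively and then show that it is optimal.

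In this note we prove the theorem without building a solution. We combine the equations so as to isolate one coordinate of a corner, and then replace the multipliers by their fractional parts. The new equation shows that the fractional part of that coordinate is at most zero.

## 2 Basic Concepts

We recall only what is needed to state the theorem.

**Definition 1 (Context-Free Grammar).** *A context-free grammar in Chomsky Normal Form $G=(\Sigma,N,P,S_0)$ consists of finite sets of letters $\Sigma$, non-terminals $N$, and productions $P$, together with a start symbol $S_0\in N$. Each production is $A\to BC$ or $A\to a$, where $A,B,C\in N$ and $a\in\Sigma$. The words over $\Sigma$ that the productions derive from $S_0$ form the language $L_G$.*

**Definition 2 (Grammar Constraint [12]).** *Let $X_1,\dots,X_n$ have domains $D_1,\dots,D_n\subseteq\Sigma$. The constraint $CFGC_G(X_1,\dots,X_n)$ holds when the word $X_1\dots X_n$ lies in $L_G$.*

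A *corner* of a polyhedron is a point of it that is not the midpoint of two distinct points of it.

## 3 Linearization of Context-Free Grammar Constraints

The linearization is defined on the And/Or graph of the constraint [11]. Its *Or-nodes* are triples $(i,j,A)$, where $A\in N$ and the *span* $\{i,\dots,i+j-1\}$ is a non-empty subset of $\{1,\dots,n\}$. The *root* is $r=(1,n,S_0)$. Each *And-node* $v$ has one parent $p(v)$ and a set of children $c(v)$, all of them Or-nodes:

- For $A\to BC$ in $P$ and $1\le k<j$, there is an And-node with parent $(i,j,A)$ and children $(i,k,B)$ and $(i+k,j-k,C)$.
- For $A\to a$ in $P$ with $a\in D_i$, there is an And-node with parent $(i,1,A)$ and no children.

Filtering removes useless nodes from this graph. We allow any nodes other than the root to be removed, provided that each remaining And-node keeps its parent and children. The results therefore hold both before and after filtering.

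There is one variable $x_v$ for each And-node. The *grammar polytope* $Q$ is defined by

$$\sum_{v:\,p(v)=u}x_v\;-\sum_{v:\,u\in c(v)}x_v=\begin{cases}1&\text{if }u=r,\\0&\text{otherwise,}\end{cases}\qquad\text{for all Or-nodes }u,\tag{1}$$

$$x_v\ge0\qquad\text{for all And-nodes }v.\tag{2}$$

This is the feasible region of the model IP-CF in [10], namely its system (6)–(8) with the root condition written as in its equation (12).

*Example 1.* The matrix of (1) need not be totally unimodular, so the usual argument for network flows does not apply. Take the productions $S_0\to S_0S_0$ and $S_0\to a$, with $n=4$ and all $D_i=\{a\}$. Select the rows of the four one-element spans and of the root, and the columns of the splits $1|2$, $2|3$, $3|4$, $123|4$, and $1|234$. Up to the signs of its rows, this submatrix is the incidence matrix of a 5-cycle. Its determinant is $\pm2$.

## 4 The Context-Free Grammar Polytope

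**Theorem 1 (Pesant et al. [10]).** *For every context-free grammar in Chomsky Normal Form, every length $n\ge1$, and all domains, the corners of $Q$ are integer.*

*Proof.* Let $x$ be a corner, let $T=\{v: x_v>0\}$, and fix $w\in T$. We show that $x_w$ is an integer. Adding the equations (1) with arbitrary real multipliers $y_u$ gives

$$y_r=\sum_{v\in T}x_v\,\Delta_v(y),\qquad\text{where }\ \Delta_v(y):=y_{p(v)}-\sum_{u\in c(v)}y_u.\tag{3}$$

The columns of (1) indexed by $T$ are linearly independent, since a dependence $d\neq0$ among them would give $x\pm\varepsilon d\in Q$ for small $\varepsilon>0$. These columns are the coefficient vectors of the linear forms $\Delta_v$, $v\in T$. Hence we can choose $y$ with $\Delta_w(y)=1$ and $\Delta_v(y)=0$ for all other $v\in T$. By (3), $y_r=x_w$.

Now take the fractional parts $f_u:=y_u-\lfloor y_u\rfloor\in[0,1)$. For $v\in T$, the number $\Delta_v(f)=\Delta_v(y)-\Delta_v(\lfloor y\rfloor)$ is an integer, and $\Delta_v(f)\le f_{p(v)}<1$. Thus $\Delta_v(f)\le0$. Applying (3) to $f$ gives

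$$x_w-\lfloor x_w\rfloor\;=\;f_r\;=\;\sum_{v\in T}x_v\,\Delta_v(f)\;\le\;0,$$

so $x_w$ is an integer. □

No objective function enters the proof, so the result covers arbitrary costs on letters and on productions. One more choice of multipliers gives the convex hull statement announced in the introduction of [10].

**Corollary 1.** *The polyhedron $Q$ is the convex hull of its 0/1 points.*

*Proof.* Let $x\in Q$, and let $w$ be an And-node with $x_w>0$. Identity (3) holds for $x$, as it uses only feasibility. Set $y_u=1$ if the span of $u$ contains the span of $p(w)$, and $y_u=0$ otherwise. The spans of the children of an And-node are disjoint proper subsets of the span of its parent. Hence $\Delta_v(y)\ge0$ for all $v$, and $\Delta_w(y)=1$. By (3), $x_w\le y_r=1$. So $Q$ lies in the unit cube and is the convex hull of its corners, which are integer by Theorem 1. □

*Remark 1 (Earlier proofs).* There are three established routes to Theorem 1.

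- Pesant et al. [10] grow a parse tree from the root inside the support of an optimal solution. They observe that the tree satisfies the equations and conclude by complementary slackness. A perturbation argument can replace the last step, but the tree must still be constructed and checked.
- The algorithmic proofs compute a dual solution and then recover a matching integer primal solution. They use dynamic programming [9] or value iteration [5]. See [7] and [6], respectively, for later accounts of these results.
- The classical analysis of Leontief systems [2, 13] starts, as we do, from the independence of the columns in $T$. A count of rows and columns then shows that each Or-node has at most one child in $T$. Integrality follows by induction down the graph.

Each route has a recursive stage that passes through the graph. In the proof above, that stage is replaced by the fact that an integer smaller than 1 is at most 0. The proof needs no count and no optimality certificate, and it does not use the acyclicity of the graph.

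*Remark 2 (Sources of the ideas).* Isolating a basic variable and passing to fractional parts is how Gomory derives his cuts [4]. Splitting node potentials into integer and fractional parts is a known device for ordinary flows; see, for instance, Lovász [8, Section 4.2.4]. It is also known that, for integer costs, the dual constraints of systems like (1)–(2) have an integer solution whenever they have a real one [6]. Deducing primal from dual integrality is the method of Edmonds and Giles [3]. The spans in Corollary 1 play the role of the reference sets of [9]. None of these results is invoked above. What we contribute is the direct argument for Theorem 1, of which we know no earlier appearance.

## 5 Implication for Leontief Substitution Systems

Since the proof uses so little about grammars, it also yields the known integrality theorem for integer Leontief systems with no further work.

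**Theorem 2 (Jeroslow et al. [5]).** *Let $M$ be an integer matrix in which the positive entries of each column sum to at most 1, and let $b\ge0$ be an integer vector. Then the corners of $\{x\ge0: Mx=b\}$ are integer.*

*Proof.* Take $x$, $T$, $w$, $y$, and $f$ as in the proof of Theorem 1, now with $\Delta_v(y):=y^{\top}M_v$, where $M_v$ is column $v$. Then $x_w=y^{\top}b$. For $v\in T$, the number $\Delta_v(f)$ is again an integer smaller than 1. Therefore

$$0\le f^{\top}b=\sum_{v\in T}x_v\,\Delta_v(f)\le0,$$

and $x_w=y^{\top}b=\lfloor y\rfloor^{\top}b$ is an integer. □

## 6 Conclusion

The integrality of the context-free grammar polytope follows from one weighted sum of its defining equations, used twice: first with multipliers that isolate a coordinate, and then with their fractional parts. The theorem obtained is that of [10] in full, so it can be used unchanged in the application to shift scheduling given there.
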